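\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\QN}{\mathbb{Q}_N}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\gi}{\hat\gamma_{\mathrm{init}}}
\newcommand{\gm}{\hat\gamma_{\mathrm{ma}}}

\title{Ridge Boosting is Efficient:\\ A Short Proof from the Normal Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Plugging a regularized predictor into a linear functional usually gives a biased estimate. Bruns-Smith, Xie and Feller showed that one kernel ridge regression on the residuals makes the plug-in estimate semiparametrically efficient for every functional whose Riesz representer lies in the kernel's Hilbert space. Their proof combines an equivalence with Riesz regression, a generalization bound for that regression, and a debiased machine learning theorem. We give a one-page proof that uses none of these. We evaluate the ridge normal equation at two functions, the true representer and the ridge fit, and the rest is a second-moment calculation. The proof weakens the required rate for the initial predictor from $o_p(n^{-1/2})$ to $o_p(n^{-1/4})$. We also correct the variance estimator in the original statement, and show that the conditions it leaves implicit cannot be dropped.
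\end{abstract}

\section{Introduction}

An efficient estimator is normally built for one estimand, with a bias correction designed for that estimand. A multiaccurate predictor is built once and has small bias for many estimands \citep{kim2022}. The main theorem of \citet{bxf2025}, hereafter BXF, says that \emph{ridge boosting} serves both purposes. One adds to an initial predictor the ridge regression of its residuals in a reproducing kernel Hilbert space (RKHS). The resulting plug-in estimate is asymptotically normal, with the efficient variance, whenever the Riesz representer of the estimand belongs to the RKHS.

BXF first identify the estimator with a debiased estimator based on kernel Riesz regression. They then quote a population error rate for that regression \citep{singh2024} and insert it into a general inference theorem \citep{cns2023}. Most of the work lies in the quoted rate, which rests on integral operator methods and an effective dimension bound.

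We show that no such rate is needed. The boosting step contributes a weighted average of residuals, so only its $n$ weights matter. Two substitutions into the normal equation bound the distance from these weights to the true representer. The only random quantity in the bound is an average of independent, centered vectors, whose second moment can be computed exactly. The proof uses no eigenvalues, concentration inequalities or empirical process theory. Its probabilistic tools are Markov's inequality, the law of large numbers and the central limit theorem for i.i.d.\ variables.

The statement printed in BXF needs two repairs, whatever the proof. Its variance estimator is inconsistent, and it omits some hypotheses of the two results that its proof quotes. We prove the repaired statement, for finite- and infinite-dimensional spaces alike, and give counterexamples to the unrepaired one.

\paragraph{Paper organization.} Section~\ref{sec:setup} sets out the estimand and the assumptions. Section~\ref{sec:main} states the bound on the weights and the efficiency theorem. Section~\ref{sec:compare} compares the theorem with the original, and Section~\ref{sec:conc} concludes. The whole proof is in Appendix~\ref{app:proofs}. It does not depend on the extensions and counterexamples in Appendices~\ref{app:ext} and~\ref{app:counter}.

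\subsection{Related literature}

\textbf{Balancing weights:} The closest earlier analysis is that of \citet{hw2021}. They compare a weighted average of residuals with the average that uses the true representer, condition on the covariates, and show that the weights converge in empirical norm. We follow this outline. Their convergence proof uses empirical process theory. Their efficiency theorem restricts the regression error to a Donsker class, whereas here the restriction falls on the representer. \citet{hmz2019} analyze kernel weights under eigenvalue conditions when the regression function is in the RKHS. The second-moment calculation for the kernel imbalance of the true weights appears in \citet{kallus2018}. The view of ridge regression as weighting is developed by \citet{kallus2020} and \citet{bdfo2025}.

\textbf{Debiased machine learning:} Our division of the remainder into two centered terms and one product is the usual one \citep{dml2018,cns2023}. Those papers fit the representer on a separate fold. Ridge boosting does not, and conditioning on the covariates takes the place of that split.

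\textbf{Penalized plug-in estimators:} Perturbing a penalized criterion in the direction of the representer is a classical idea \citep{shen1997,mvdg1997}, and \citet{cho2024} use an RKHS update to debias many estimands at once. Our second substitution is the textbook stability estimate for Tikhonov regularization \citep{ehn1996}. \citet{tz2024} analyze linear functionals of kernel ridge regression through a dual noiseless problem, using a comparison of empirical and population norms on Sobolev spaces. The individual ingredients are therefore known. What we add is that the two substitutions together replace the rate analysis in the theorem of BXF.

\section{Problem setup}\label{sec:setup}

\subsection{Notation}

The data $(X_i,Y_i)_{i\le n}$ are i.i.d.\ from $P$. Write $\gamma_0(x)=\E[Y\mid X=x]$, $\varepsilon=Y-\gamma_0(X)$ and $\|f\|_P^2=\int f^2\,dP$. For $v\in\mathbb{R}^n$, let $\Pn v=n^{-1}\sum_i v_i$ and $\|v\|_n^2=\Pn[v^2]$. Vectors are multiplied coordinatewise, and a function inside $\Pn$ or $\|\cdot\|_n$ stands for its vector of sample values. Let $\cH$ be a separable RKHS with feature map $\phi$, so that $h(x)=\langle h,\phi(x)\rangle$. All maps are assumed measurable.

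\subsection{The estimand and its efficiency bound}

Let $m(f,x)$ be linear in $f$. Here $f$ ranges over a vector space of square-integrable functions that contains $\cH$, $\gamma_0$ and the initial predictor $\gi$. Define
\[
\theta(f)=\E[m(f,X)],\qquad \hat\theta(f)=\Pn[m(f,\cdot)],\qquad \theta_0=\theta(\gamma_0).
\]
As in BXF, $\theta$ is continuous in $\|\cdot\|_P$, so it has a Riesz representer $\alpha$:
\begin{equation}\label{eq:riesz}
\E[m(f,X)-\alpha(X)f(X)]=0\quad\text{for all } f.
\end{equation}
In the nonparametric model, the efficient influence function of $\theta_0$ and the efficiency bound are
\[
\psi=m(\gamma_0,X)-\theta_0+\alpha(X)\varepsilon,\qquad V^*_\theta=\E[\psi^2]
\]
\citep{newey1994}. This classical formula concerns the estimand alone. Like BXF, we use it only to identify the limiting variance as the efficient one.

\subsection{Assumptions}

\begin{assumption}[Regularity]\label{as:reg}
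The representer $\alpha$ belongs to $\cH$, and $\E[m(\gamma_0,X)^2]<\infty$. For some constants $\kappa$ and $\sigma$, almost surely $\|\phi(X)\|_\cH\le\kappa$ and $\E[\varepsilon^2\mid X]\le\sigma^2$.
\end{assumption}

\begin{assumption}[The functional on $\cH$]\label{as:m}
There is a map $\mu$ into $\cH$ such that $m(h,x)=\langle h,\mu(x)\rangle$ for all $h\in\cH$, and $\E\|\mu(X)\|_\cH^2<\infty$.
\end{assumption}

\begin{assumption}[Initial predictor]\label{as:init}
The predictor $\gi$ is independent of the sample. Its error $\Delta=\gi-\gamma_0$ satisfies $\|\Delta\|_P=o_p(n^{-1/4})$ and $\|m(\Delta,\cdot)\|_P=o_p(1)$.
\end{assumption}

Neither $\gamma_0$ nor $\gi$ has to belong to $\cH$.

\textbf{Example 1 (Counterfactual mean):} For a known map $t$, such as the one that sets age to 65, let $m(f,x)=f(t(x))$. Then $\mu(x)=\phi(t(x))$, and $\alpha$ is the density ratio of $t(X)$ to $X$. Assumption~\ref{as:reg} makes this ratio bounded. Assumption~\ref{as:m} then holds, and $\|m(\Delta,\cdot)\|_P$ is at most a constant times $\|\Delta\|_P$.

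\textbf{Example 2 (Average derivative):} Let $m(f,x)=\partial f(x)/\partial x_1$. For a Gaussian kernel, $\mu(x)=\partial\phi(x)/\partial x_1$ has constant norm. The last part of Assumption~\ref{as:init} asks that the derivative of $\gi$ be consistent, at any rate.

\section{The normal equation implies efficiency}\label{sec:main}

\subsection{Ridge boosting}

For $\lambda>0$ and any response vector $r\in\mathbb{R}^n$, let $b_r$ minimize $\|r-h\|_n^2+\lambda\|h\|_\cH^2$ over $h\in\cH$. The loss is averaged over the sample, as in the proofs of BXF. Differentiating in the direction $h$ gives the normal equation
\begin{equation}\label{eq:normal}
\Pn[h\,(r-b_r)]=\lambda\langle h,b_r\rangle\quad\text{for all }h\in\cH.
\end{equation}
The ridge boosting predictor is
\[
\gm=\gi+b_{Y-\gi}.
\]
It does not depend on $\theta$.

\subsection{The ridge weights are close to the Riesz representer}

The map $r\mapsto\hat\theta(b_r)$ is linear. Hence there is a unique vector of weights $a\in\mathbb{R}^n$ with
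\begin{equation}\label{eq:weights}
\hat\theta(b_r)=\Pn[a\,r]\quad\text{for all }r\in\mathbb{R}^n,
\end{equation}
and it depends on the data only through $X_1,\dots,X_n$. For computation, $a=n(K+n\lambda I)^{-1}z$, where $K$ is the Gram matrix and $z_j=\hat\theta(\phi(X_j))$. The proof needs only \eqref{eq:weights}.

\begin{proposition}\label{prop:weights}
Let $\xi(x)=\mu(x)-\alpha(x)\phi(x)$. Under Assumptions~\ref{as:reg} and~\ref{as:m}, for every $n$ and every $\lambda>0$,
\[
\|a-\alpha\|_n\le\frac{\|\Pn\xi-\lambda\alpha\|_\cH}{2\sqrt\lambda}
\qquad\text{and}\qquad
\E\|a-\alpha\|_n^2\le\frac{\E\|\xi(X)\|_\cH^2}{4n\lambda}+\frac{\lambda\|\alpha\|_\cH^2}{4}.
\]
\end{proposition}

The proof sets $h=\alpha$ and $h=b_r$ in \eqref{eq:normal}. The penalty $\lambda=n^{-1/2}$ used by BXF balances the two terms and gives $\|a-\alpha\|_n=O_p(n^{-1/4})$.

\subsection{Main result: Efficiency for every representer in $\cH$}

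By \eqref{eq:weights}, the plug-in estimate is a sample mean:
\begin{equation}\label{eq:T}
\hat\theta(\gm)=\Pn T,\qquad T_i=m(\gi,X_i)+a_i\,(Y_i-\gi(X_i)).
\end{equation}
Let $\hat V=\|T-\Pn T\|_n^2$ be the corresponding sample variance.

\begin{theorem}\label{thm:main}
Let $\lambda=n^{-1/2}$. For every functional $\theta$ for which Assumptions~\ref{as:reg}--\ref{as:init} hold,
\[
\sqrt n\,\big(\hat\theta(\gm)-\theta_0\big)=\sqrt n\,\Pn\psi+o_p(1)\rightsquigarrow\mathcal N(0,V^*_\theta),
\qquad \hat V\to_p V^*_\theta .
\]
If $V^*_\theta>0$, then also $\sqrt n\,(\hat\theta(\gm)-\theta_0)/\hat V^{1/2}\rightsquigarrow\mathcal N(0,1)$.
\end{theorem}

Both limits come from a single comparison of $T$ with $\theta_0+\psi$, given in Appendix~\ref{app:proofs}.

\begin{remark}
The same argument covers a separate sample of target covariates and a cross-fitted initial predictor. When $\cH$ has finite dimension, it needs no rate for $\gi$ beyond consistency. See Appendix~\ref{app:ext}.
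\end{remark}

\section{Comparison with the original statement}\label{sec:compare}

The result in question is Theorem~2 of BXF, stated formally as Theorem~3 in their appendix.

\textbf{Conditions that are weakened:} Assumption~\ref{as:reg} follows from their listed assumptions. They also require $\|\Delta\|_P=o_p(n^{-1/2})$, bounded $Y$ and $\gi$, and third and fourth moments of $\psi$. We need only the rate $o_p(n^{-1/4})$ and second moments. The exponent $1/4$ cannot be lowered in general (Appendix~\ref{app:counter}).

\textbf{Conditions that are made explicit:} BXF use linearity of $m$ when they split $\hat\theta(\gm)$ into two terms. Three more of our conditions are absent from their statement but are hypotheses of the results they quote. \citet{cns2023} fit $\gi$ on independent data. They also assume mean-square continuity, $\E[m(f,X)^2]\le C\|f\|_P^{2q}$ for some $q>0$, which gives $\|m(\Delta,\cdot)\|_P=o_p(1)$. \citet{singh2024} assumes that $\mu$ is bounded, which gives Assumption~\ref{as:m}. Appendix~\ref{app:counter} shows that the conclusion can fail if any one of these three conditions is deleted, even when $\|\Delta\|_P=o_p(n^{-1/2})$.

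\textbf{The variance estimator:} The theorem in BXF uses the sample variance of $m(\gm,X_i)$; the version in their appendix uses the boosting term in place of $\gm$. Neither is consistent. Let $\cH$ be the constant functions, $m(f,x)=f(x)$, $\gi=\gamma_0=0$, and $Y$ a random sign. Then $\gm$ is constant, so both formulas equal $0$, whereas $V^*_\theta=1$. Our $\hat V$ includes the weighted residual. It is the formula that BXF give for general debiased estimators in their Section~2.5.

\section{Conclusion}\label{sec:conc}

The efficiency of ridge boosting follows from its normal equation, without any analysis of how an estimated representer generalizes. The argument depends on $\alpha\in\cH$, since $\alpha$ serves as a test function. It also ignores eigenvalue decay, which sharper analyses such as that of \citet{singh2024} exploit to get faster rates for particular kernels. We do not know whether an equally short argument exists for boosting with random forests.

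\begin{thebibliography}{99}

\bibitem[Bruns-Smith et~al.(2025a)]{bdfo2025}
D.~Bruns-Smith, O.~Dukes, A.~Feller, and E.~L. Ogburn.
Augmented balancing weights as linear regression.
\emph{Journal of the Royal Statistical Society, Series B}, 2025. arXiv:2304.14545.

\bibitem[Bruns-Smith et~al.(2025b)]{bxf2025}
D.~Bruns-Smith, Z.~Xie, and A.~Feller.
Ridge boosting is both robust and efficient.
\emph{NeurIPS}, 2025. arXiv:2510.22083.

\bibitem[Chernozhukov et~al.(2018)]{dml2018}
V.~Chernozhukov, D.~Chetverikov, M.~Demirer, E.~Duflo, C.~Hansen, W.~Newey, and J.~Robins.
Double/debiased machine learning for treatment and structural parameters.
\emph{The Econometrics Journal}, 21(1), 2018.

\bibitem[Chernozhukov et~al.(2023)]{cns2023}
V.~Chernozhukov, W.~K. Newey, and R.~Singh.
A simple and general debiased machine learning theorem with finite-sample guarantees.
\emph{Biometrika}, 110(1), 2023. arXiv:2105.15197.

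\bibitem[Cho et~al.(2024)]{cho2024}
B.~Cho, Y.~Mukhin, K.~Gan, and I.~Malenica.
Kernel debiased plug-in estimation.
\emph{ICML}, 2024.

\bibitem[Engl et~al.(1996)]{ehn1996}
H.~W. Engl, M.~Hanke, and A.~Neubauer.
\emph{Regularization of Inverse Problems}. Kluwer, 1996.

\bibitem[Hirshberg et~al.(2019)]{hmz2019}
D.~A. Hirshberg, A.~Maleki, and J.~Zubizarreta.
Minimax linear estimation of the retargeted mean. arXiv:1901.10296, 2019.

\bibitem[Hirshberg and Wager(2021)]{hw2021}
D.~A. Hirshberg and S.~Wager.
Augmented minimax linear estimation.
\emph{Annals of Statistics}, 49(6), 2021. arXiv:1712.00038.

\bibitem[Kallus(2018)]{kallus2018}
N.~Kallus.
Balanced policy evaluation and learning.
\emph{NeurIPS}, 2018. arXiv:1705.07384.

\bibitem[Kallus(2020)]{kallus2020}
N.~Kallus.
Generalized optimal matching methods for causal inference.
\emph{Journal of Machine Learning Research}, 21, 2020.

\bibitem[Kim et~al.(2022)]{kim2022}
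M.~P. Kim, C.~Kern, S.~Goldwasser, F.~Kreuter, and O.~Reingold.
Universal adaptability: Target-independent inference that competes with propensity scoring.
\emph{Proceedings of the National Academy of Sciences}, 119(4), 2022.

\bibitem[Mammen and van~de Geer(1997)]{mvdg1997}
E.~Mammen and S.~van~de Geer.
Penalized quasi-likelihood estimation in partial linear models.
\emph{Annals of Statistics}, 25(3), 1997.

\bibitem[Newey(1994)]{newey1994}
W.~K. Newey.
The asymptotic variance of semiparametric estimators.
\emph{Econometrica}, 62(6), 1994.

\bibitem[Shen(1997)]{shen1997}
X.~Shen.
On methods of sieves and penalization.
\emph{Annals of Statistics}, 25(6), 1997.

\bibitem[Singh(2024)]{singh2024}
R.~Singh.
Kernel ridge Riesz representers: Generalization, mis-specification, and the counterfactual effective dimension.
arXiv:2102.11076, 2024 version.

\bibitem[Tuo and Zou(2024)]{tz2024}
R.~Tuo and L.~Zou.
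Asymptotic theory for linear functionals of kernel ridge regression. arXiv:2403.04248, 2024.

\end{thebibliography}

\newpage
\appendix

\section{Proofs of the main results}\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:weights}}

Put $w=a-\alpha\in\mathbb{R}^n$ and $u=\Pn\xi-\lambda\alpha\in\cH$, and fix $r\in\mathbb{R}^n$. Taking $h=\alpha$ in \eqref{eq:normal} gives $\Pn[\alpha r]=\Pn[\alpha b_r]+\lambda\langle\alpha,b_r\rangle$. Subtract this from \eqref{eq:weights}:
\begin{equation}\label{eq:one}
\Pn[w\,r]=\hat\theta(b_r)-\Pn[\alpha b_r]-\lambda\langle\alpha,b_r\rangle=\langle u,b_r\rangle.
\end{equation}
Taking $h=b_r$ in \eqref{eq:normal}, and using $t(s-t)\le s^2/4$, gives
\begin{equation}\label{eq:two}
\lambda\|b_r\|_\cH^2=\Pn[b_r(r-b_r)]\le\tfrac14\|r\|_n^2.
\end{equation}
Now choose $r=w$. Then $\|w\|_n^2=\langle u,b_w\rangle\le\|u\|_\cH\|w\|_n/(2\sqrt\lambda)$, which is the first claim.

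The vectors $\xi(X_i)$ are i.i.d., and they are square-integrable because $|\alpha(X)|\le\kappa\|\alpha\|_\cH$. They have mean zero, since \eqref{eq:riesz} says that $\E\langle h,\xi(X)\rangle=0$ for all $h\in\cH$. Hence
\[
\E\|u\|_\cH^2=n^{-1}\E\|\xi(X)\|_\cH^2+\lambda^2\|\alpha\|_\cH^2,
\]
and the second claim follows.\qed

\subsection{Proof of Theorem~\ref{thm:main}}

We use Markov's inequality in conditional form: a nonnegative variable is $o_p(1)$ if its conditional expectation is $o_p(1)$. Since $\E[\|\Delta\|_n^2\mid\gi]=\|\Delta\|_P^2$, we have $\|\Delta\|_n=o_p(n^{-1/4})$. Proposition~\ref{prop:weights} gives $\|w\|_n=O_p(n^{-1/4})$.

Substituting $a=\alpha+w$ and $Y-\gi=\varepsilon-\Delta$ into \eqref{eq:T} yields
\begin{equation}\label{eq:split}
T-\theta_0-\psi=\big(m(\Delta,\cdot)-\alpha\Delta\big)+w\varepsilon-w\Delta.
\end{equation}
Call a random vector $v$ \emph{negligible} if $\sqrt n\,\Pn v$ and $\|v\|_n$ are both $o_p(1)$. If its entries are conditionally independent and centered, then $n(\Pn v)^2$ and $\|v\|_n^2$ have the same conditional expectation, so it suffices that this expectation be $o_p(1)$. Each term on the right of \eqref{eq:split} is negligible:
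\begin{enumerate}
\item Given $\gi$, the entries of $m(\Delta,\cdot)-\alpha\Delta$ are i.i.d., and centered by \eqref{eq:riesz}. Their second moment is at most $(\|m(\Delta,\cdot)\|_P+\kappa\|\alpha\|_\cH\|\Delta\|_P)^2=o_p(1)$.
\item Given $X_1,\dots,X_n$, the vector $w$ is fixed, so the entries of $w\varepsilon$ are independent and centered. Their average second moment is at most $\sigma^2\|w\|_n^2=o_p(1)$.
\item Both $\sqrt n\,|\Pn[w\Delta]|$ and $\|w\Delta\|_n$ are at most
\[
n^{-1/2}\textstyle\sum_i|w_i\Delta(X_i)|\le\sqrt n\,\|w\|_n\|\Delta\|_n=o_p(1).
\]
\end{enumerate}
Thus $T-\theta_0-\psi$ is negligible. In particular $\sqrt n(\Pn T-\theta_0)=\sqrt n\,\Pn\psi+o_p(1)$. The variable $\psi$ has mean zero and finite variance $V^*_\theta$, so the central limit theorem gives the normal limit. By the triangle inequality,
\[
\big|\hat V^{1/2}-\|\psi\|_n\big|\le\|T-\theta_0-\psi\|_n+|\Pn T-\theta_0|=o_p(1),
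\]
and $\|\psi\|_n^2\to_p V^*_\theta$ by the law of large numbers. The studentized limit follows from Slutsky's lemma.\qed

\section{Extensions}\label{app:ext}

\subsection{A separate target sample}

Suppose that $\theta(f)=\E_Q[m(f,X')]=\E_P[\alpha(X)f(X)]$, and that $\hat\theta(f)=\QN[m(f,\cdot)]$ averages over an independent i.i.d.\ sample $X'_1,\dots,X'_N$ from $Q$. Let $n/N\to c<\infty$. Impose the conditions on $m$ and $\mu$ under $Q$, and let $\gi$ be independent of both samples.

Equations \eqref{eq:one} and \eqref{eq:two} hold with $u=\QN\mu-\Pn[\alpha\phi]-\lambda\alpha$. The two averages have the same mean, so $\E\|u\|_\cH^2=O(1/n)$ and again $\|w\|_n=O_p(n^{-1/4})$. The estimate is $\QN[m(\gi,\cdot)]+\Pn[a(Y-\gi)]$, where
\begin{align*}
m(\gi,\cdot)&=m(\gamma_0,\cdot)+\theta(\Delta)+\big(m(\Delta,\cdot)-\theta(\Delta)\big),\\
a(Y-\gi)&=\alpha\varepsilon-\theta(\Delta)-\big(\alpha\Delta-\theta(\Delta)\big)+w\varepsilon-w\Delta.
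\end{align*}
The two bracketed terms are negligible in their respective samples by step~1. Steps~2 and~3 apply as before, conditioning on both sets of covariates. The constants $\pm\theta(\Delta)$ cancel in the estimate. Therefore
\[
\sqrt n\,(\hat\theta(\gm)-\theta_0)\rightsquigarrow
\mathcal N\big(0,\;c\operatorname{Var}_Q[m(\gamma_0,X')]+\E_P[\alpha(X)^2\varepsilon^2]\big).
\]
The same decomposition gives a consistent variance estimate: $n/N$ times the sample variance of $m(\gi,X'_j)$, plus the sample variance of $a_i(Y_i-\gi(X_i))$.

\subsection{Reusing the sample for the initial predictor}

Independence of $\gi$ served only to show that $\|\Delta\|_n=o_p(n^{-1/4})$ and that $m(\Delta,\cdot)-\alpha\Delta$ is negligible. Theorem~\ref{thm:main} therefore holds for any predictor with these two properties, however it was trained. It also holds under cross-fitting with a fixed number of equal folds. In $T_i$, use the predictor trained without the fold containing $i$, and run one ridge regression on the pooled residuals. If each predictor meets the rates in Assumption~\ref{as:init}, the two properties hold fold by fold, and hence for the whole sample.

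\subsection{Finite-dimensional spaces}

If $\dim\cH<\infty$, the condition $\|\Delta\|_P=o_p(n^{-1/4})$ can be replaced by $\|\Delta\|_P=o_p(1)$. Let $\cH_0$ be the orthogonal complement of $\{h\in\cH:\|h\|_P=0\}$. Almost surely it contains every $\phi(X_i)$, and hence every $b_r$. By the law of large numbers there is a constant $C$ such that, with probability tending to one, $\|h\|_\cH\le C\|h\|_n$ for all $h\in\cH_0$. The equality in \eqref{eq:two} implies $\|b_r\|_n\le\|r\|_n$, so on this event $\|b_r\|_\cH\le C\|r\|_n$. Now \eqref{eq:one} with $r=w$ gives $\|w\|_n\le C\|u\|_\cH=O_p(n^{-1/2})$, and step~3 needs only $\|\Delta\|_n=o_p(1)$.

\section{Counterexamples}\label{app:counter}

\textbf{Setup:} Let $X=(J,U)$, where $P(J=j)=2^{-j}$ for $j\ge1$ and $U$ is uniform on $[-1,1]$. Let $Y$ be a random sign, with $J$, $U$ and $Y$ independent. Let $\cH$ consist of the square-summable functions of $j$, with the $\ell^2$ norm, and put $\alpha(j)=1/j$. If $N_j$ counts the observations with $J_i=j$, then for $\lambda=n^{-1/2}$,
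\[
b_r(j)=\frac{\sum_{i:J_i=j}r_i}{N_j+\sqrt n}.
\]
In every example below the representer is $\alpha$, $\gamma_0=0$, and $\E[\psi^2]=V:=\E[J^{-2}]>0$. The baseline case is $m(f,x)=\alpha(j)f(x)$ with $\gi=0$. Its estimate $B_n=\Pn[\alpha b_Y]$ satisfies $\sqrt nB_n\rightsquigarrow\mathcal N(0,V)$ by Theorem~\ref{thm:main}. Each example violates only the condition named in its heading.

\textbf{Independence of $\gi$:} Take $m(f,x)=\alpha(j)f(j,-u)$. Let $\gi(X_i)=Y_i$ at the sample points and $\gi=0$ elsewhere, so that $\|\Delta\|_P=\|m(\Delta,\cdot)\|_P=0$. All residuals vanish, and almost surely no point $(J_i,-U_i)$ is a sample point. The estimate is therefore exactly $0$, and the limit is not $\mathcal N(0,V)$.

\textbf{The condition $\|m(\Delta,\cdot)\|_P=o_p(1)$:} Take $m(f,x)=\alpha(j)f(x)+\partial_uf(x)$, on bounded functions that are $2$-periodic in $u$ with a bounded continuous derivative. Let $\gi=n^{-1}\sin(\pi nu)$, so that $\|\Delta\|_P\le1/n$. Since $|b_\Delta|\le1/n$, the estimate is $B_n+\Pn[\pi\cos(\pi nU)]+O(1/n)$. The middle term is independent of $B_n$, and the law of $\cos(\pi nU)$ does not depend on $n$. The limiting variance is $V+\pi^2/2$.

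\textbf{The moment condition on $\mu$:} Take $\gi=0$ and, on bounded functions,
\[
m(f,x)=\alpha(j)f(x)+\operatorname{sign}(u)\,\mathbf 1\{j\text{ even}\}\,2^{7j/8}f(j/2,|u|).
\]
The added term is integrable and has mean zero. It adds $\sum_i\operatorname{sign}(U_i)\,c_i$ to $\sqrt nB_n$, where $c_i=n^{-1/2}2^{7J_i/8}b_Y(J_i/2)$ for even $J_i$ and $c_i=0$ otherwise. Along $n=4^k$ we have $N_k/\sqrt n\to_p1$, so $n^{1/4}b_Y(k)\rightsquigarrow\mathcal N(0,1/4)$. With probability tending to $1-e^{-1}$, some $J_i$ equals $2k$. Its coefficient has absolute value $n^{3/8}|b_Y(k)|$, which tends to infinity in probability. The signs are independent of the $c_i$, so $|\sum_i\operatorname{sign}(U_i)c_i|\ge\max_i|c_i|$ with conditional probability at least $1/2$. Hence $\sqrt n\,\hat\theta(\gm)$ is not bounded in probability.

\textbf{The rate $o_p(n^{-1/4})$:} Take the baseline $m$. Along $n=4^k$, let $\gi=k\,\mathbf 1\{j=k\}$, so that $\|\Delta\|_P=n^{-1/4}\log_4n$. Then
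\[
\sqrt n\,\big(\hat\theta(\gm)-B_n\big)=\sqrt n\,\Pn[\alpha(\Delta-b_\Delta)]=\frac{N_k}{N_k+\sqrt n}\to_p\frac12,
\]
and the limit along this subsequence is $\mathcal N(1/2,V)$.

\end{document}
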